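# When Is QOQ > PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes often differ in covariance as well as in mean. For such data, Vogelstein et al. proposed the embedding QOQ, which concatenates the differences of the class means with the leading eigenvectors of each class. Its support so far comes from simulations. We ask whether QOQ retains the information about the label that Principal Components Analysis (PCA) finds without labels, measuring information by a Gaussian log-likelihood ratio. It does, whenever it keeps every eigenvector whose variance exceeds the smallest class variance seen by PCA. This holds for any number of classes and any means, covariances and priors, and it needs no eigengap. Under a fixed budget the answer changes. With $K$ equally likely classes, QOQ needs exactly $Kd$ dimensions to be guaranteed any part of the information in $d$ principal components. At that dimension, for $d\ge2$, the guaranteed fraction has order $1/(K^2(1+\log\kappa))$, where $\kappa$ bounds the ratio of pooled to class variance. We find the leading constant as $K\to\infty$. For two Gaussian classes, QOQ in $2d$ dimensions keeps a universal fraction of PCA's advantage over chance. Nevertheless, the error after PCA can tend to zero while the error after QOQ, in any prescribed dimension, does not.

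---

A classifier for high-dimensional data is usually trained after a projection to a few dimensions. The most common projection is PCA, which ignores the labels. A supervised method of similar cost should therefore pass a basic test: it should not discard information about the label that PCA would have kept.

Vogelstein, Tang, Zheng, Burns and Maggioni [1] put this test to their embedding LOL, which appends the differences of the class means to the leading within-class eigenvectors. Their comparisons assume two classes with a common covariance. For unequal covariances they introduced QOQ ("Quadratic Optimal QDA"). It computes eigenvectors class by class, sorts them in a single list, and passes the leading ones to Quadratic Discriminant Analysis (QDA). Both [1] and its published version [2] assess QOQ only empirically.

The arguments for LOL do not carry over. The class covariances need not commute, so the eigenvectors of their average need not lie in the span of their own leading eigenvectors. The classes also compete for places in the list, and a class with unusually *small* variance in some direction casts no vote for that direction.

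We show that QOQ passes the test under a simple condition on where the list is cut, and we quantify how badly it can fail otherwise. The main tool is a likelihood in which variances may not fall below the cutoff.

## Results

### An Illustrative Example with Ten Classes

Take ten equally likely classes with a common mean and two independent coordinates. In the first coordinate, one class has variance $1/2$ and the others have variance $1$. In the second, that class has variance just above $1$ and the others just below $17/18$. Both pooled variances are about $0.95$, and we let the first be slightly larger.

PCA selects the first coordinate, while the first eigenvector in QOQ's list is the second. By the measure defined next, these carry information $9.0\times10^{-3}$ and $7.5\times10^{-5}$. Using the labels has cost a factor of about $120$. Theorem 2 shows that examples of this kind are asymptotically the worst possible.

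### Quadratic Gaussian Intuition

Let class $j\in\{1,\dots,K\}$ have prior $\pi_j>0$, mean $\mu_j\in\mathbb R^p$ and covariance $\Sigma_j\succ0$. Let $B$ be the covariance of the class means. The pooled covariance is $T=B+\sum_j\pi_j\Sigma_j$, with eigenvalues $t_1\ge\dots\ge t_p$. We compare two subspaces, breaking ties arbitrarily.

- **PCA in $d$ dimensions** uses the span $V$ of the top $d$ eigenvectors of $T$.
- **QOQ in $D\ge K-1$ dimensions** sorts the eigenvectors of $\Sigma_1,\dots,\Sigma_K$ together by eigenvalue. It uses the span $L$ of the first $D-K+1$ of them and the $K-1$ mean differences. Its *cutoff* is the largest discarded eigenvalue.

If nothing is discarded, then $L=\mathbb R^p$ and there is nothing to prove.

For a subspace $S$ with orthonormal basis matrix $U$, write $X_S=U^{\mathsf T}XU$. The *information* in $S$ is

$$\mathcal I(S)=\frac12\Big(\log\det T_S-\sum_j\pi_j\log\det\Sigma_{j,S}\Big).$$

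This is the expected log-likelihood gained, after projection, by fitting one Gaussian per class, as QDA does, instead of one Gaussian overall. It is the objective of likelihood-based dimension reduction [3, 4]. For two Gaussian classes with equal covariances, it is an increasing function of the Chernoff information used in [1]. For two equally likely Gaussian classes with equal means, it is the Bhattacharyya distance (Appendix II.A).

Now repeat both fits, requiring every fitted variance to be at least the cutoff. Each fitted class is then the same spherical noise outside $L$, so restricting to $L$ cannot reduce the gain from knowing the label. The fitted pooled distribution factors along $V$ and $V^\perp$, so restricting to $V$ cannot increase that gain. **With a variance floor, the information in the whole space lies below that of QOQ and above that of PCA.** The remaining work is to remove the floor.

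### Statistical Theory

Let $\sigma^2=\min_j\lambda_{\min}(\Sigma_{j,V})$ be the smallest variance of any class in any direction kept by PCA.

**Theorem 1.** *For any number of classes and any priors, means and covariances, if the cutoff is at most $\sigma^2$, then $\mathcal I(L)\ge\mathcal I(V)$. If the cutoff is less than $\sigma^2$, the inequality is strict unless $V\subseteq L$.*

The hypothesis does not force $V\subseteq L$. For example, take equal priors, equal means and

$$\Sigma_\pm=\begin{pmatrix}9&\pm1&0\\ \pm1&2&\pm1\\0&\pm1&2\end{pmatrix}.$$

For $d=1$ we have $V=\operatorname{span}(e_1)$ and $\sigma^2=9$. The eigenvectors with eigenvalue above $9$ are $(1,\pm x,y)$ with $x,y\ne0$, and their span misses $e_1$.

In practice one fixes $D$ rather than the cutoff. Let $\kappa>1$ satisfy $T_V\preceq\kappa\,\Sigma_{j,V}$ for all $j$. If the pooled spectrum decays, a bounded budget already gives dominance.

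**Corollary 1.** *Suppose the priors are equal and $t_r\le t_d/(2\kappa^2)$. Then $\mathcal I(L)\ge\mathcal I(V)$ for all $D\ge K(r+d)$.*

For a fixed power-law spectrum and bounded $\kappa$, this requires $D=O(Kd)$.

To treat all spectra, let $\rho=\rho(K,d,D,\kappa)$ be the infimum of $\mathcal I(L)/\mathcal I(V)$. The infimum runs over all $p$ and all models with equal priors that satisfy the $\kappa$ condition and have $\mathcal I(V)>0$. Define

$$\ell(\kappa)=\frac{2(\log\kappa-1+1/\kappa)}{(1-1/\kappa)^2},\qquad\text{so that}\qquad 1+\tfrac23\log\kappa\le\ell(\kappa)\le1+2\log\kappa .$$

**Theorem 2.** *Let $K\ge2$ and $s=D-Kd+1$.*

*(a) If $D<Kd$, then $\rho=0$.*

*(b) If $D\ge Kd$, then*

$$\frac{\min(s,K)}{7K^2\,\ell(\kappa)}\ \le\ \rho\ \le\ \frac{\min(s,D/d)}{(K-2)^2\,\ell(\kappa)},$$

*where the upper bound is for $K\ge3$. As $s/K\to0$, uniformly in $d$ and $\kappa$,*

$$\rho=(1+o(1))\,\frac{s}{K^2\,\ell(\kappa)} .$$

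*(c) For every $D$, $\rho\le625/K$. If $K=2$ and $d\ge2$, then for every $D$, $\rho\le c_1/\ell(\kappa)$ with $c_1$ an absolute constant.*

Thus the guarantee begins at exactly $Kd$ dimensions, where it has order $K^{-2}$ for bounded $\kappa$. It rises to order $K^{-1}$ over the next $K$ dimensions, and no larger budget improves that order.

### Extensions to Error Rates and Finite Samples

For two Gaussian classes, let $\operatorname{err}(S)$ be the Bayes error after projecting onto $S$. Let $C(S)$ be the Chernoff divergence with weights $\pi_1,\pi_2$, written out in Eq. (2).

**Corollary 2.** *Consider two Gaussian classes.*

*(a) If the cutoff is at most $\sigma^2$, then $C(L)\ge\frac34C(V)$. If the means also agree, then $C(L)\ge C(V)$.*

*(b) There is an absolute constant $c>0$ such that, for equal priors and $D\ge2d$,*
$$\tfrac12-\operatorname{err}(L)\ \ge\ c\,\big(\tfrac12-\operatorname{err}(V)\big).$$

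*(c) For $d\ge2$ and every $D$, there are models with equal priors along which $\operatorname{err}(V)\to0$ while $\operatorname{err}(L)$ stays bounded away from zero.*

Part (b) makes no assumption about the means, the spectra or $\kappa$.

Theorem 1 also tolerates estimation error. Let $\hat L$ and $\hat V$ be computed from estimates $\hat\mu_j$ and $\hat\Sigma_j\succeq0$, with the same priors. Let $\varepsilon$ bound the operator norms of $\hat T-T$ and of every $\hat\Sigma_j-\Sigma_j$.

**Theorem 3.** *If the sample cutoff is at most $\sigma^2=\min_j\lambda_{\min}(\Sigma_{j,\hat V})$, then the population information satisfies*
$$\mathcal I(\hat L)\ \ge\ \mathcal I(\hat V)-(D+d)\,\varepsilon/\sigma^2 .$$

The estimates may be singular, and their eigenvectors need not be close to those of the population.

## Discussion

QOQ dominates PCA when its list is cut low enough. When the list is cut by count, QOQ can waste places on directions that all classes share, and it can miss directions in which one class is thin. This suggests choosing the cutoff from the class variances of the principal component scores.

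**Related Work** The comparison with PCA is the theme of [1, 2]. They prove that LOL dominates the leading within-class eigenvectors for two classes with a common covariance, and they treat pooled PCA under further conditions. Niu, Hao and Dong [5] show that enough principal components lose nothing under a common spiked covariance. Chang [6] showed that leading components can miss a difference of means, and Lartigue and Mukherjee [7] study how much of a difference of covariances PCA preserves. In regression, de Jong [8] proved a dominance result of similar spirit for partial least squares.

Class-wise PCA goes back at least to Wold [9]. The eigenvalue clipping in Lemma 1 is familiar from probabilistic PCA [10] and constrained mixture fitting [11]. To our knowledge, the use of this likelihood to order class-wise and pooled subspaces is new, as are the resulting guarantees for QOQ.

**Next Steps** Theorem 2 determines the order of $\rho$ in three regimes: bounded $\kappa$; $K\ge3$ with $D=O(Kd)$; and $K=2$ with $d\ge2$. We have not determined it for large $\kappa$ outside these regimes. We also do not know the best constants for small $K$ or in Corollary 2.

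## A Worst-Case Settings

In every setting the priors are equal, the means are zero and $\epsilon>0$ is small.

A *shared* coordinate is independent of the others and has the same variance in every class. Adjoining shared coordinates to a subspace changes neither $\mathcal I$ nor the $\kappa$ condition. Adding $d-r$ shared coordinates of very large variance uses up $d-r$ principal components and $K(d-r)$ places in QOQ's list. It therefore suffices to describe each setting for some number $r\le d$ of components.

**Decoys** ($K\ge3$, $s\ge1$, $u=1-1/\kappa$). The coordinates are independent.

- There are $r$ signal coordinates, with variance $1-u$ in class 1 and $1$ in the other classes.
- There are $n=K(r-1)+s$ decoy coordinates, with variance $1+\epsilon$ in class 1 and $1-(u+2\epsilon)/(K-1)$ in the other classes.

**Tilt** ($K\ge3$, $r=1$). Let $n=\lfloor(K-1)/2\rfloor$, $b^2=1/(2K)$ and $g=(\epsilon,b)^{\mathsf T}$. On $\mathbb R^2$:

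- $n$ classes have covariance $I+\epsilon^2e_1e_1^{\mathsf T}$;
- $n$ classes have covariance $I-gg^{\mathsf T}$;
- one special class has covariance $I-Kb^2e_2e_2^{\mathsf T}$;
- the remaining class, if there is one, has covariance $I$.

Append $D$ shared coordinates of variance $1+\epsilon^3$.

**Thin Class** ($K=2$, $r=2$). On $\mathbb R^3$, let

$$\Sigma_1=\begin{pmatrix}1&1&1\\1&1&1\\1&1&2\end{pmatrix}+\epsilon I,\qquad \Sigma_2=\begin{pmatrix}11&-1&-1\\-1&6.5&-1\\-1&-1&3.5\end{pmatrix}+\epsilon I .$$

Append $D$ shared coordinates of variance $3.5+\epsilon$.

QOQ's $D$ vectors are linearly dependent in these settings, but this is inessential. Append $D$ more shared coordinates of small variance. Rotate each retained eigenvector slightly toward its own new coordinate, and shift $K-1$ of the means slightly along the remaining ones. The $D$ vectors become independent and stay within the span of $L$ and the new coordinates. By continuity, the bounds below change arbitrarily little.

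## B Theoretical Background

We use Cauchy interlacing, Weyl's inequalities, and two further standard facts about symmetric matrices [12].

- *Trace inequality.* The value $\operatorname{tr}(XY)$ lies between the sums of products of the eigenvalues of $X$ and $Y$ taken in opposite order and in the same order.
- *Pinching.* For convex $\eta$, replacing $X$ by its block-diagonal part does not increase $\operatorname{tr}\eta(X)$.

Scalar functions act on matrices through their eigenvalues. Put

$$h(x)=x-1-\log x,\qquad h_+(x)=h(\max(x,1)),\qquad h_-(x)=h(\min(x,1)).$$

All three are convex and nonnegative. With $u=1-1/y$ for $y>1$,

$$\ell(y)=\frac{2h(1-u)}{u^2}=\sum_{n\ge0}\frac{2u^n}{n+2},\qquad \log y=\sum_{n\ge1}\frac{u^n}{n}.$$

Termwise comparison gives the stated bounds on $\ell$. It also shows that $\ell$ is increasing and that

$$\ell(ay)\le\ell(y)+2\log a\le(1+2\log a)\,\ell(y)\qquad(a\ge1).\tag{1}$$

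### II.A The Information in a Projection

Let $P_j$ be the Gaussian with the moments of class $j$ on $S$. Then $\mathcal I(S)=\min_Q\sum_j\pi_j\operatorname{KL}(P_j\|Q)$ over Gaussians $Q$, and the minimizer has the pooled moments. By data processing, $\mathcal I$ increases with $S$.

For $K=2$, let $\delta=\mu_1-\mu_2$ and $\bar\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2$. Put

$$J(S)=\pi_1\pi_2\max_{0\ne v\in S}\frac{(\delta^{\mathsf T}v)^2}{v^{\mathsf T}\bar\Sigma v},\qquad Z(S)=\log\det\bar\Sigma_S-\sum_j\pi_j\log\det\Sigma_{j,S}\ \ge0 .$$

Since $T=\bar\Sigma+\pi_1\pi_2\delta\delta^{\mathsf T}$, the matrix determinant lemma and the Gaussian formula for the Chernoff divergence give

$$2\mathcal I=Z+\log(1+J),\qquad 2C=Z+J.\tag{2}$$

### II.B Likelihood with a Variance Floor

Rescaling the data changes none of $L$, $V$ and $\mathcal I$, so we place the floor at $1$. Let $\psi(x)=x-1-h_+(x)$ for $x\ge0$. It equals $x-1$ below $1$ and $\log x$ above $1$.

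**Lemma 1.** *For an $m\times m$ matrix $X\succeq0$,*
$$\operatorname{tr}\psi(X)=\min_{0\prec\Omega\preceq I}\{\operatorname{tr}(\Omega X)-\log\det\Omega-m\},$$
*and the unique minimizer is $\Omega=\max(X,1)^{-1}$.*

*Proof.* Work in an eigenbasis of $X$. By Hadamard's inequality, replacing a nondiagonal $\Omega$ by its diagonal strictly lowers the objective, and the diagonal is still feasible. The scalar function $\omega x-\log\omega-1$ has its unique minimum on $(0,1]$ at $\omega=1/\max(x,1)$, with value $\psi(x)$. □

Hence $\operatorname{tr}\psi$ is concave and increasing in the semidefinite order. Restricting to block-diagonal $\Omega$ gives

$$\operatorname{tr}\psi(X)\le\operatorname{tr}\psi(X_S)+\operatorname{tr}\psi(X_{S^\perp}),\tag{3}$$

with equality when $S$ is invariant under $X$. Define

$$G(S)=\operatorname{tr}\psi(T_S)-\sum_j\pi_j\operatorname{tr}\psi(\Sigma_{j,S}),\qquad R(S)=\sum_j\pi_j\operatorname{tr}h_-(\Sigma_{j,S})-\operatorname{tr}h_-(T_S).$$

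Concavity and monotonicity give $G\ge0$. Since $\log=\psi-h_-$,

$$2\mathcal I(S)=G(S)+R(S).\tag{4}$$

## C Theoretical Properties of QOQ

### III.A Projecting Data under a Variance Floor

**Lemma 2.** *If the cutoff is at most $1$, then $G(L)\ge G(\mathbb R^p)\ge G(V)$. This also holds for singular $\Sigma_j$.*

*Proof.* By the definition of $\psi$,

$$G(S)=\operatorname{tr}B_S+\sum_j\pi_j\operatorname{tr}h_+(\Sigma_{j,S})-\operatorname{tr}h_+(T_S).$$

The space $L$ contains the range of $B$ and every eigenvector of every $\Sigma_j$ with eigenvalue above $1$. So the first two terms are the same for $S=L$ as for $S=\mathbb R^p$. By interlacing, $\operatorname{tr}h_+(T_L)\le\operatorname{tr}h_+(T)$. This proves the first inequality.

For the second, apply (3) with $S=V$ to each $\Sigma_j$ and to $T$. For $T$ it is an equality. Hence $G(\mathbb R^p)\ge G(V)+G(V^\perp)\ge G(V)$. □

**Lemma 3.** *Every subspace has $R(S)\ge0$. If the cutoff equals $1$ and QOQ retains $k_j$ eigenvectors of class $j$, then*
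$$R(L)\ge\sum_j\pi_j\sum_{i\le k_j}h_+(1/t_i).$$

*Proof.* Let $\tau_i$ and $\alpha_{ji}$ be the eigenvalues of $T_S$ and $\Sigma_{j,S}$, in decreasing order. The matrix $W=-h_-'(T_S)\succeq0$ has eigenvalues $w_i=(1/\tau_i-1)_+$, which increase with $i$. By the trace inequality,

$$\sum_iw_i\tau_i=\operatorname{tr}(WT_S)\ge\sum_j\pi_j\operatorname{tr}(W\Sigma_{j,S})\ge\sum_j\pi_j\sum_iw_i\alpha_{ji}.$$

Therefore

$$R(S)\ge\sum_j\pi_j\sum_i\big[h_-(\alpha_{ji})-h_-(\tau_i)+w_i(\alpha_{ji}-\tau_i)\big].$$

Each bracket is nonnegative because $h_-$ is convex.

Now let $S=L$ and $i\le k_j$, so that $\alpha_{ji}\ge1$. If $\tau_i<1$, the bracket is at least $-h(\tau_i)+(1-\tau_i)^2/\tau_i=h(1/\tau_i)$. So in every case it is at least $h_+(1/\tau_i)$. Interlacing gives $\tau_i\le t_i$, which finishes the proof. □

The terms $h_+(1/t_i)$ increase with $i$, and each index occurs at most $K$ times. So for equal priors, if QOQ retains at least $Kq+m$ eigenvectors with $1\le m\le K$, then

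$$R(L)\ge\sum_{i\le q}h_+(1/t_i)+\frac mK\,h_+(1/t_{q+1}).\tag{5}$$

### III.B Dominance

*Proof of Theorem 1.* Rescale so that the cutoff is $1$. Then $\Sigma_{j,V}\succeq I$ for all $j$, so $T_V\succeq I$ and $R(V)=0$. By (4) and Lemmas 2 and 3,

$$2\mathcal I(L)\ge G(L)\ge G(\mathbb R^p)\ge G(V)=2\mathcal I(V).$$

Suppose that $\sigma^2>1$ and that equality holds throughout. Then (3) is an equality for $X=\Sigma_1$ and $S=V$. Uniqueness in Lemma 1 gives

$$\max(\Sigma_1,1)=\Sigma_{1,V}\oplus\max(\Sigma_{1,V^\perp},1).$$

Since $\Sigma_{1,V}\succ I$, the space $V$ is spanned by eigenvectors of $\max(\Sigma_1,1)$ with eigenvalue above $1$. These are eigenvectors of $\Sigma_1$ with the same eigenvalues, so $V\subseteq L$. □

*Proof of Corollary 1.* Rescale so that the cutoff is $1$. If $\sigma^2\ge1$, apply Theorem 1. Otherwise $t_d/\kappa\le\sigma^2<1$, so $1/t_i\ge2\kappa$ for $i\ge r$. QOQ retains more than $K(r+d-1)$ eigenvectors, so (5) gives $2\mathcal I(L)\ge R(L)\ge d\,h(2\kappa)$. Finally,

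$$h(2\kappa)-\log\kappa=2h(\kappa)+1-\log2>0,$$

and the $\kappa$ condition gives $2\mathcal I(V)\le d\log\kappa$. □

### III.C The Guarantee under a Fixed Budget

**Lemma 4.** *Let the priors be equal, $D\ge Kd$, $m=\min(s,K)$ and $M=K(K+m)/m$. For $1<a\le2$,*
$$\mathcal I(V)\le\Big[(M+1)\,\ell(a\kappa)+\frac{K}{m(a-1)}\Big]\,\mathcal I(L).$$

*Proof.* Rescale so that the cutoff is $1$, and put $F=\sum_{i\le d}h_+(1/t_i)$. QOQ retains at least $K(d-1)+m$ eigenvectors, so (5) gives $R(L)\ge mF/K$.

*Step 1: QOQ controls excess variance.* On $V$, let $H=\max(T_V,1)$ and set

$$X_j=H^{-1/2}\Sigma_{j,V}H^{-1/2},\qquad\tilde B=H^{-1/2}B_VH^{-1/2},\qquad\Gamma=\min(T_V,1).$$

Then $\frac1K\sum_jX_j+\tilde B=\Gamma$, and $\Gamma$ has eigenvalues $\gamma_i=\min(t_i,1)$.

If $\Omega\preceq I$, then $H^{-1/2}\Omega H^{-1/2}\preceq I$. So Lemma 1 gives $\operatorname{tr}\psi(\Sigma_{j,V})\le\log\det H+\operatorname{tr}\psi(X_j)$. Also $\operatorname{tr}\psi(T_V)=\log\det H+\operatorname{tr}(\Gamma-I)$. Subtracting,

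$$G(V)\ge E:=\operatorname{tr}\tilde B+\frac1K\sum_j\operatorname{tr}h_+(X_j).$$

With (4) and Lemma 2, this yields

$$2\mathcal I(L)\ge E+\frac mKF.\tag{6}$$

On the other hand, the identity $\log x=x-1-h(x)$ and the bound $\operatorname{tr}h(\Gamma)\ge0$ give

$$2\mathcal I(V)=\log\det\Gamma-\frac1K\sum_j\log\det X_j\ \le\ E+\frac1K\sum_j\operatorname{tr}h_-(X_j).\tag{7}$$

*Step 2: excesses control deficits.* Write $X_j-I=A_j-N_j$ as the difference of its positive and negative parts. Then $0\preceq N_j\preceq I$, and $N=\sum_jN_j$ satisfies

$$\frac NK=(I-\Gamma)+\tilde B+\frac1K\sum_jA_j.\tag{8}$$

Let $\eta(x)=x^2$ on $[0,1]$ and $\eta(x)=2x-1$ for $x>1$. Let $Y=[N_1^{1/2},\dots,N_K^{1/2}]$. The matrix $Y^{\mathsf T}Y$ has diagonal blocks $N_j$ and the same nonzero eigenvalues as $YY^{\mathsf T}=N$. Pinching therefore gives the following case of Rotfel'd's inequality:

$$\sum_j\|N_j\|_F^2\le\operatorname{tr}\eta(N)=2\operatorname{tr}(WN)-\|W\|_F^2,\qquad W=\min(N,1).\tag{9}$$

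We pair $W$ with each term of (8). Let $\theta=1/(M+1)$.

- Since $h(1/\gamma)\ge(1-\gamma)^2/2$ for $0<\gamma\le1$, we have $\operatorname{tr}(W(I-\Gamma))\le\|W\|_F\sqrt{2F}$.
- Since $W\preceq I$, we have $\operatorname{tr}(W\tilde B)\le\theta^{-1}\operatorname{tr}\tilde B$.
- For $x\ge0$ and $0\le w<1$, we have $h(1+x)+h(1-w)-wx=h((1+x)(1-w))\ge0$ and $h(1-w)\le w^2/(2(1-w))$. Apply these to the eigenvalues of $A_j$ and $\theta W$. The trace inequality gives
$$\operatorname{tr}(WA_j)\le\theta^{-1}\operatorname{tr}h_+(X_j)+\frac{\|W\|_F^2}{2M}.$$

Insert these bounds in (9), and use $1/K-1/M=1/(K+m)$:

$$\frac1K\sum_j\|N_j\|_F^2\le2(M+1)E+2\|W\|_F\sqrt{2F}-\frac{\|W\|_F^2}{K+m}\le2(M+1)E+2(K+m)F.$$

Since $K+m=Mm/K$, inequality (6) gives

$$\frac1K\sum_j\|N_j\|_F^2\le4(M+1)\,\mathcal I(L).\tag{10}$$

So far $\kappa$ has not been used.

*Step 3: from squared deficits to information.* The $\kappa$ condition says that $X_j\succeq\Gamma/\kappa$. So the $i$th largest eigenvalue $x$ of $X_j$ is at least $\gamma_i/\kappa$. With $x'=\max(x,1/(a\kappa))$,

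$$h_-(x)\le h_-(x')+\log\frac{x'}x\le\frac{\ell(a\kappa)}2(1-x)_+^2+\Big(\log\frac1{a\gamma_i}\Big)_+ .$$

For $y\ge a$ we have $h(y)\ge\int_a^y(z-1)\,dz/z\ge(a-1)\log(y/a)$. So the last term is at most $h_+(1/t_i)/(a-1)$. Sum over $i$, average over $j$, and use (7) and (10):

$$2\mathcal I(V)\le E+\frac F{a-1}+2(M+1)\,\ell(a\kappa)\,\mathcal I(L).$$

Because $K/(m(a-1))\ge1$, inequality (6) bounds the first two terms together by $\frac{K}{m(a-1)}\,2\mathcal I(L)$. □

### III.D The Worst Case

*Proof of Theorem 2.*

*Lower bounds.* By (1), the bracket in Lemma 4 is at most

$$\frac{K^2\ell(\kappa)}m\Big[(1+2\log a)\Big(1+\frac{m(K+1)}{K^2}\Big)+\frac1{K(a-1)}\Big].$$

For $a=2$, the factor in square brackets is at most $2.5(1+2\log2)+0.5<7$. For $a=1+K^{-1/2}$, it tends to $1$ as $s/K\to0$.

*Part (a).* If $D<Kd$, QOQ retains at most $K(d-1)$ eigenvectors. Use $d-1$ shared coordinates of large variance and one further coordinate with slightly unequal class variances. Then $\mathcal I(L)=0<\mathcal I(V)$.

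*Upper bound in (b).* In Decoys, a signal coordinate has pooled variance $1-u/K$ and a decoy has $1-(u+\epsilon)/K$. So PCA takes the $r$ signals. QOQ takes the $n$ decoys, which supply the only eigenvalues above $1$. Since $h(1-u/K)\le h(1-u)/K^2$,

$$2\mathcal I(V)=r\Big[\frac{h(1-u)}K-h\Big(1-\frac uK\Big)\Big]\ge r\,\frac{K-1}{2K^2}\,u^2\,\ell(\kappa).$$

By Taylor's theorem, a positive random variable $\xi$ satisfies $\log\mathbb E\xi-\mathbb E\log\xi\le\operatorname{Var}\xi/(2\min\xi^2)$. Applying this to the class variances of each decoy gives

$$\lim_{\epsilon\to0}2\mathcal I(L)\le n\,\frac{K-1}{2K^2}\,\frac{u^2}{(K-1-u)^2}.$$

Hence $\rho\le n/(r(K-2)^2\ell(\kappa))$. Choosing $r=1$ gives $n=s$, and choosing $r=d$ gives $n\le D$. Together with the second lower bound, this also proves the asymptotic formula.

*Part (c).* Taking $p=d$ shows that $\rho\le1$. So we may assume $K\ge3$ in the first claim and $\kappa$ large in the second.

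In Tilt, put $\nu=n/K\in[\frac14,\frac12)$. On $\mathbb R^2$,

$$T-I=\begin{pmatrix}0&-\nu\epsilon b\\-\nu\epsilon b&-(1+\nu)b^2\end{pmatrix}.$$

As $\epsilon\to0$, the top eigenvalue of this matrix is $\nu^2\epsilon^2/(1+\nu)+o(\epsilon^2)$, which exceeds $\epsilon^3$. So PCA takes its unit eigenvector $v$, for which

$$b^2v_2^2=\frac{\nu^2\epsilon^2}{(1+\nu)^2}+o(\epsilon^2)\ge\frac{\epsilon^2}{25}+o(\epsilon^2).$$

Along $v$, the pooled variance exceeds $1$ and the special class has variance $1-Kb^2v_2^2$. For equal means, $2\mathcal I(V)$ is the average of $h$ over the ratios of class variance to pooled variance. Keeping only the special class,

$$2\mathcal I(V)\ge\frac{(Kb^2v_2^2)^2}{2K}\ge(1-o(1))\,\frac{K\epsilon^4}{1250}.$$

All these ratios tend to $1$, so the $\kappa$ condition holds for small $\epsilon$. QOQ retains only copies of $e_1$ and shared coordinates. Hence $2\mathcal I(L)\le-\nu\log(1-\epsilon^4)$, and $\rho\le625/K$.

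In Thin Class, $T=\operatorname{diag}(6,3.75,2.75)+\epsilon I$ on $\mathbb R^3$, so $V=\operatorname{span}(e_1,e_2)$. Apart from the shift by $\epsilon$:

- $\Sigma_1$ has eigenvalues $2\pm\sqrt2$ and $0$, the last with eigenvector $v=(1,-1,0)$;
- $\Sigma_2$ has eigenvalues $9\pm\sqrt{21}/2$ and $3$, the last with eigenvector $z=(1,2,6)$.

Only the top two eigenvalues of $\Sigma_2$ exceed $3.5$. So $L$ lies in the span of the plane $z^\perp\subset\mathbb R^3$ and the shared coordinates. Since $v^{\mathsf T}z\ne0$, both covariances have positive definite limits on $z^\perp$. Hence $\mathcal I(L)=O(1)$, uniformly in $D$.

Since $v\in V$, we have $\mathcal I(V)=\frac14\log(1/\epsilon)+O(1)$. The $\kappa$ condition holds with $\epsilon=7/\kappa\le1$. Hence $\rho\le c_1/\ell(\kappa)$. □

### III.E Chernoff Divergence and Bayes Error

*Proof of Corollary 2.*

(a) By (2), $2C=2\mathcal I+h(1+J)$. If $J(L)\ge J(V)$, which includes the case of equal means, Theorem 1 gives $C(L)\ge C(V)$. Otherwise, Theorem 1 and (2) give $Z(L)\ge Z(V)$. It then suffices to show that $J(L)\ge\frac34J(V)$.

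Let $v\in V$ be a unit vector, let $w$ be its orthogonal projection onto $L$, and put $u=1-|w|^2$. The vectors $v$ and $w$ have the same inner products with $\delta$ and with every retained eigenvector. So only the discarded part of $\Sigma_j$, which lies between $0$ and $\sigma^2I$, contributes to $w^{\mathsf T}\Sigma_jw-v^{\mathsf T}\Sigma_jv$.

The nonzero eigenvalues of $ww^{\mathsf T}-vv^{\mathsf T}$ are roots of $x^2+ux-u(1-u)$, and at most one is positive. This polynomial equals $(u-\frac13)^2$ at $x=\frac13$, so its larger root is at most $\frac13$. Therefore

$$w^{\mathsf T}\bar\Sigma w\le v^{\mathsf T}\bar\Sigma v+\frac{\sigma^2}3\le\frac43\,v^{\mathsf T}\bar\Sigma v,$$

which gives $J(L)\ge\frac34J(V)$.

(b) Let $\operatorname{TV}(S)=1-2\operatorname{err}(S)$ be the total variation distance between the projected classes. We use a theorem of Arbas, Ashtiani and Liaw [13]. There are absolute constants $c_2,c_3>0$ such that, if $\mathcal N(m_1,S_1)$ and $\mathcal N(m_2,S_2)$ are nondegenerate and at total variation distance $\tau\le c_2$, then

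$$\Delta:=\max\big\{\|S_1^{-1/2}S_2S_1^{-1/2}-I\|_F,\ |S_1^{-1/2}(m_1-m_2)|\big\}\le c_3\tau .$$

We may assume that $\operatorname{TV}(L)$ is below a small absolute constant, since otherwise the claim is immediate. Then $\Delta\le\frac12$ on $L$. Taking $Q=P_1$ in Appendix II.A gives

$$\mathcal I(L)\le\tfrac12\operatorname{KL}(P_2\|P_1)\le\tfrac12\Delta^2\le\tfrac12c_3^2\operatorname{TV}(L)^2\le\tfrac1{224}.$$

For $K=2$ we have $M\le6$, so (10) gives $\|N_j\|_F\le\frac12$. Thus $X_j\succeq I/2\succeq\Gamma/2$, which is the $\kappa$ condition with $\kappa=2$. Theorem 2 now gives $\mathcal I(V)\le28\,\ell(2)\,\mathcal I(L)$. Finally, apply Pinsker's inequality between each class and the pooled Gaussian on $V$. With the triangle inequality, this gives

$$\operatorname{TV}(V)^2\le2\mathcal I(V)\le28\,\ell(2)\,c_3^2\operatorname{TV}(L)^2 .$$

(c) Let $\epsilon\to0$ in Thin Class. Along $v\in V$, the variance of class 1 vanishes and that of class 2 does not, so $\operatorname{err}(V)\to0$. On $z^\perp$ the classes converge to two nondegenerate Gaussians, whose Bayes error is positive. □

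### III.F Finite Sample Performance

*Proof of Theorem 3.* Rescale so that $\sigma^2=1$, which replaces $\varepsilon$ by $\varepsilon'=\varepsilon/\sigma^2$. Let $\hat G$ be $G$ computed from the estimates. Since $\psi$ is $1$-Lipschitz, Weyl's inequalities give $|\hat G(S)-G(S)|\le2\varepsilon'\dim S$ for every subspace $S$.

Lemma 2 applies to $\hat G$. For the population moments, $R(\hat L)\ge0$ and $R(\hat V)=0$. Hence

$$2\mathcal I(\hat L)\ge G(\hat L)\ge\hat G(\hat L)-2D\varepsilon'\ge\hat G(\hat V)-2D\varepsilon'\ge2\mathcal I(\hat V)-2(D+d)\varepsilon'.\qquad\square$$
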